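\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Admissibility of Adams type least squares estimators for gradient stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi and Shimizu found by simulation that least squares estimators (LSEs) built from the Adams--Moulton formulae can outperform the Euler LSE, although all of them have the same small noise limit law. We ask which of these estimators can be improved at every parameter value, when the noise level is fixed and the mesh tends to zero. For a drift $-\theta\nabla V$ with $\theta\in\mathbb R$ and $V$ bounded below, the Euler LSE and all Adams--Bashforth LSEs are inadmissible under quadratic loss. This includes the maximum likelihood estimator of the scalar Ornstein--Uhlenbeck drift, and extends to L\'evy noise when the risk is finite. For Brownian noise we classify the Adams--Moulton LSEs completely: such an estimator is admissible if and only if $V$ is quadratic and the leading Adams coefficient is below an explicit spectral threshold. For the $d$-dimensional Ornstein--Uhlenbeck process, the trapezoidal LSE is admissible exactly when $d\le7$, whatever the noise level.
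\end{abstract}

\section{Introduction}

Let $X$ be the solution in $\mathbb R^d$ of
\begin{equation}\label{sde}
 dX_t=-\theta\,\nabla V(X_t)\,dt+\varepsilon\,dL_t,\qquad X_0=x_0,\qquad 0\le t\le1,
\end{equation}
where $V$ is a known potential, $L$ is a centred L\'evy process and $\varepsilon>0$. The parameter $\theta\in\mathbb R$ is to be estimated from the values of $X$ at the times $t_k=k/n$, $0\le k\le n$. The choice $V(x)=|x|^2/2$ gives the Ornstein--Uhlenbeck (OU) process.

The limit $\varepsilon\to0$, $n\to\infty$ is treated by S{\o}rensen and Uchida \cite{SU} for diffusions and by Long \textit{et al.} \cite{LSS} for L\'evy noise. Kobayashi and Shimizu \cite{KS} replaced the Euler step in the least squares contrast by an Adams formula. Their limit law is that of the Euler LSE, but their simulations show large differences: for the OU process with $\varepsilon=1$ and $n=1000$, the trapezoidal rule divides the mean squared error by four. At a fixed noise level, Liptser and Shiryaev \cite[Chapter 17]{LS} give formulae for the bias and the risk of the maximum likelihood estimator (MLE). Bias expansions are derived by Tang and Chen \cite{TC}, and by Wang \textit{et al.} \cite{WPY}, who compare the Euler and trapezoidal estimators. These results do not tell whether an estimator can be beaten for all $\theta$ simultaneously.

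We recall the estimators of \cite{KS}. Put $f=-\nabla V$ and
\[
 A_\ell f_k=\sum_{\nu=0}^{\ell}\beta_{\ell\nu}f(X_{t_{k-\nu}})\quad(\ell\ge0),\qquad
 \tilde A_\ell f_k=\sum_{\nu=1}^{\ell}\gamma_{\ell\nu}f(X_{t_{k-\nu}})\quad(\ell\ge1),
\]
with the Adams--Moulton coefficients $\beta_{\ell\nu}$ and the Adams--Bashforth coefficients $\gamma_{\ell\nu}$. We only need to know that each family sums to one, and that
\[
 \beta_{\ell0}=\int_0^1\prod_{j=1}^{\ell}\Bigl(1-\frac vj\Bigr)dv
 =1,\ \tfrac12,\ \tfrac5{12},\ \tfrac38,\ \tfrac{251}{720},\ \dots\qquad(\ell=0,1,2,\dots).
\]
Minimizing the Adams--Moulton contrast over $\mathbb R$, as is done in the experiment of \cite{KS}, gives
\[
 \hat\theta_{n,\varepsilon,\ell}
 =\frac{\sum_{k=\ell\vee1}^nA_\ell f_k\cdot(X_{t_k}-X_{t_{k-1}})}{n^{-1}\sum_{k=\ell\vee1}^n|A_\ell f_k|^2},
\]
with $0/0=0$. The Adams--Bashforth LSE $\tilde\theta_{n,\varepsilon,\ell}$ is defined in the same way from $\tilde A_\ell$. Thus $\tilde\theta_{n,\varepsilon,1}$ is the Euler LSE and $\hat\theta_{n,\varepsilon,1}$ is the trapezoidal LSE.

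Throughout, $\varepsilon$ and $\ell$ are fixed. For a sequence of estimators $T_n=T_n(X_{t_0},\dots,X_{t_n})$ we use the customary asymptotic risk
\[
 \bar R(\theta,T_n)=\lim_{N\to\infty}\limsup_{n\to\infty}E_\theta\bigl[(T_n-\theta)^2\wedge N\bigr].
\]
The sequence is \emph{inadmissible} if another sequence has an asymptotic risk that is nowhere larger on $\mathbb R$ and somewhere smaller. Otherwise it is \emph{admissible}. Our question is which of the Adams type LSEs are admissible.

The answer separates explicit from implicit formulae. The explicit ones can be improved by a simple shrinkage (Theorem \ref{thm:AB}), although the parameter is one-dimensional. The implicit ones are admissible precisely for linear drifts satisfying a spectral inequality (Theorem \ref{thm:AM}). For the OU process this inequality reads
\[
 d\,\beta_{\ell0}<4 .
\]
The known Stein effects for drifts, such as that of Privault and R\'eveillac \cite{PR}, come from the dimension of the parameter, as in Stein \cite{Stein}. We know of no earlier determination of admissibility in the model \eqref{sde}, even for the MLE of the OU drift.

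\begin{notation}
We write $y_+=\max(y,0)$ and
\begin{gather*}
 U=\frac1{\varepsilon^2}\int_0^1f(X_{t-})\cdot dX_t,\qquad
 J=\frac1{\varepsilon^2}\int_0^1|f(X_t)|^2dt,\qquad
 H=\int_0^1\Delta V(X_t)\,dt,\\
 M_t=\frac1\varepsilon\int_0^tf(X_{s-})\cdot dL_s,\qquad M=M_1=U-\theta J,\qquad
 J_n=\frac1{n\varepsilon^2}\sum_{k=1}^n|f(X_{t_{k-1}})|^2 .
\end{gather*}
A statistic is a real measurable function $\delta$ of the whole path, and $R(\theta,\delta)=E_\theta(\delta-\theta)^2$. Admissibility of a statistic refers to this risk. The letter $C$ denotes positive constants that do not depend on $\theta$.
\end{notation}

\begin{assumption}
Conditions {\rm(A1)} and {\rm(A2)} are always in force. Condition {\rm(A3)} is used only where stated.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item $V\in C^3(\mathbb R^d)$ is bounded below, its Hessian is bounded, and $\nabla V(x_0)\ne0$.
\item $EL_1=0$, $E|L_1|^4<\infty$, and the covariance matrix $\Sigma$ of $L_1$ is positive definite.
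\item $L$ is a standard Brownian motion.
\end{enumerate}
\end{assumption}

The requirement $\nabla V(x_0)\ne0$ is the identifiability condition of \cite{KS}, and it gives $J>0$. Replacing $X$ by $X/\varepsilon$ and $V$ by $\varepsilon^{-2}V(\varepsilon\,\cdot)$ changes neither the estimators nor $U,J,H,M,J_n$. We therefore take $\varepsilon=1$ and $\inf V=0$ in all proofs.

\section{Convergence and risk bounds}

\begin{proposition}\label{prop:limit}
For every $\theta$, as $n\to\infty$, we have $J_n\to J$ and $\tilde\theta_{n,\varepsilon,\ell}\to U/J$ in $P_\theta$-probability. Under {\rm(A3)}, we also have
\[
 \hat\theta_{n,\varepsilon,\ell}\overset{P_\theta}{\longrightarrow}\frac{U-\beta_{\ell0}H}{J}.
\]
\end{proposition}

\begin{proof}
The paths are c\`adl\`ag and the coefficients sum to one, so $J_n$ and both denominators tend to $J$ by bounded convergence. Fix $\nu\ge1$. The process equal to $f(X_{t_{k-\nu}})$ on $(t_{k-1},t_k]$ is predictable, tends pointwise to $f(X_{t-})$, and is dominated by $\sup_{s<t}|f(X_s)|$. Dominated convergence for stochastic integrals gives
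\[
 \sum_kf(X_{t_{k-\nu}})\cdot(X_{t_k}-X_{t_{k-1}})\overset{P_\theta}{\longrightarrow}U .
\]
The sum with $\nu=0$ exceeds the sum with $\nu=1$ by $\sum_k(f(X_{t_k})-f(X_{t_{k-1}}))\cdot(X_{t_k}-X_{t_{k-1}})$. This converges to the covariation $\sum_i[f^i(X),X^i]_1$, which equals $-H$ under (A3).
\end{proof}

Under (A3), Girsanov's theorem shows that the laws $P_\theta$ on $C([0,1];\mathbb R^d)$ are equivalent. Together with It\^o's formula it gives
\begin{equation}\label{lik}
 \Lambda_\theta:=\frac{dP_\theta}{dP_0}=e^{\theta U-\theta^2J/2},\qquad U=V(x_0)-V(X_1)+\tfrac12H .
\end{equation}
In particular $U/J$ is the MLE. Moreover, $M$, $J$ and $1/J$ have moments of all orders, locally bounded in $\theta$. For $1/J$, note that $J\ge C^{-1}(\tau\wedge1)$, where $\tau$ is the exit time from a small ball around $x_0$, and that $P_\theta(\tau\le t)$ decays faster than any power of $t$ as $t\to0$. Hence, under (A3), the limits in Proposition \ref{prop:limit} have locally bounded risk.

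\begin{lemma}\label{lem:transfer}
If $T_n\to\delta$ in $P_\theta$-probability for all $\theta$, then $\bar R(\theta,T_n)=R(\theta,\delta)$. If also {\rm(A3)} holds and $R(0,\delta)<\infty$, then $(T_n)$ is admissible if and only if $\delta$ is.
\end{lemma}

\begin{proof}
The first claim follows from bounded and monotone convergence. Assume (A3). Any statistic is a limit in $P_0$-probability of continuous functionals. Evaluating these at the polygonal interpolation of the data and diagonalizing, we obtain a sequence of estimators that converges to the statistic under $P_0$, hence under every $P_\theta$. So if $\delta$ is dominated, then so is $(T_n)$.

Conversely, let $(T_n')$ dominate $(T_n)$. Since $\bar R(0,T'_n)<\infty$, the sequence is tight under $P_0$. Along a subsequence, $(X,T_n')$ converges in law under $P_0$ to some $(X,T')$. Approximating $\Lambda_\theta$ in $L^1(P_0)$ by bounded continuous functionals, we get $E_\theta\varphi(T_n')\to E[\Lambda_\theta\varphi(T')]$ for bounded continuous $\varphi$. Thus $E[\Lambda_\theta(T'-\theta)^2]\le\bar R(\theta,T_n')$ for all $\theta$. By Jensen's inequality, the statistic $E[T'\mid X]$ dominates $\delta$.
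\end{proof}

\subsection{Inequalities for linear drifts}\label{sec:linear}

In this subsection (A3) holds and $V$ is a quadratic polynomial. After a translation and a rotation,
\begin{equation}\label{quad}
 V(x)=\inf V+\frac12\sum_{i=1}^r\lambda_i(x^i)^2,\qquad\lambda_1\ge\dots\ge\lambda_r>0,\quad 1\le r\le d .
\end{equation}
In these coordinates put $\xi_i=x_0^i/\varepsilon$ and
\begin{equation}\label{Gamma}
 \Gamma(u)=4u+\sum_{i:\,\lambda_i>u}\bigl(\lambda_i-u+\lambda_i\xi_i^2\bigr),\qquad
 \Gamma_*=\min_{u\in\{0,\lambda_1,\dots,\lambda_r\}}\Gamma(u)>0 .
\end{equation}
The function $\Gamma$ is piecewise affine and right continuous, can only jump downwards, and increases on $[\lambda_1,\infty)$. Hence $\Gamma\ge\Gamma_*$ on $[0,\infty)$. Let $Y=(X_1^1,\dots,X_1^r)$.

\begin{lemma}\label{lem:bridge}
For all $\theta\in\mathbb R$,
\[
 E_\theta[J^2\mid Y]\le C\,\frac{(1+|Y|^2)^2}{(1+|\theta|)^{2}},\qquad
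 E_\theta[J^{-2}\mid Y]\le C\,\frac{(1+|\theta|)^{8}}{(1+|Y|^2)^2}.
\]
\end{lemma}

\begin{proof}
Let $Z_{ik}=\sqrt2\int_0^1X_t^i\sin(k\pi t)\,dt$, so that $J=\sum_{i\le r}\sum_{k\ge1}\lambda_i^2Z_{ik}^2$. Under $P_0$ and given $Y$, the $Z_{ik}$ are the sine coefficients of independent Brownian bridges. They are independent and normal, with variances $(k\pi)^{-2}$ and means $\sqrt2(\xi_i-(-1)^kY_i)/(k\pi)$. By \eqref{lik}, $U$ is a function of $Y$, so passing to $P_\theta$ tilts the conditional law by $e^{-\theta^2J/2}$. The $Z_{ik}$ remain independent and normal, now with variances and means
\[
 v_{ik}=(k^2\pi^2+\lambda_i^2\theta^2)^{-1},\qquad m_{ik}=\sqrt2\,k\pi v_{ik}\bigl(\xi_i-(-1)^kY_i\bigr).
\]
We have $\sum_kv_{ik}\le C/(1+|\theta|)$ and $m_{ik}^2\le Cv_{ik}(1+|Y|^2)$. The first bound follows, because $E_\theta[J^2\mid Y]\le3E_\theta[J\mid Y]^2$ for a sum of squares of normal variables.

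Next, $J\ge C^{-1}(1+|\theta|)^{-2}Q$ with $Q=\sum_{i\le r}\sum_{k\le5}Z_{ik}^2/v_{ik}$. Given $Y$, this is a noncentral chi-square variable with $5r$ degrees of freedom. The terms $k=1,2$ show that its noncentrality $\zeta$ is at least $C^{-1}(1+|\theta|)^{-2}|Y|^2$. Since $|z|^{-4}$ is locally integrable in $\mathbb R^{5r}$, we have $E_\theta[Q^{-2}\mid Y]\le C(1+\zeta)^{-2}$. This gives the second bound.
\end{proof}

Both directions of the threshold will be derived from the bounded statistic
\[
 S_0=\int_0^\infty(1+t)\,e^{-4t}\exp\bigl(-e^{-2t}|Y|^2\bigr)\,dt .
\]
The substitution $v=e^{-2t}|Y|^2$ shows that
\begin{equation}\label{S0}
 C^{-1}S_0\le\frac{\log(2+|Y|^2)}{(1+|Y|^2)^2}\le CS_0 .
\end{equation}
The weight $1+t$, which produces the logarithm, serves to settle the case of equality in the threshold.

\begin{lemma}\label{lem:key}
Let $m(a)=E_{-a}S_0$. For all large $a$,
\begin{enumerate}[label={\rm(\roman*)}]
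\item $C^{-1}e^{-\Gamma_*a}\le m(a)\le e^{-\Gamma_*a+o(a)}$;
\item $m'(a)+\Gamma_*m(a)\ge m(a)/(4a)$;
\item $E_{-a}[J^2S_0^2]\le Cm(a)/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
 s_i=\frac{1-e^{-2\lambda_ia}}{\lambda_ia},\qquad z_i=e^{2(\lambda_ia-t)},\qquad w_i=\frac{z_i}{1+s_iz_i}.
\]
Under $P_{-a}$ the $Y_i$ are independent and normal, with means $\xi_ie^{\lambda_ia}$ and variances $s_ie^{2\lambda_ia}/2$. Therefore
\[
 m(a)=\int_0^\infty F(t,a)\,dt,\qquad F=(1+t)e^{-4t}\prod_{i=1}^rF_i,\qquad F_i=(1+s_iz_i)^{-1/2}e^{-\xi_i^2w_i}.
\]
Let $0=\mu_0<\mu_1<\dots<\mu_q=\lambda_1$ list $0$ and the distinct eigenvalues, and set $\mu_{q+1}=\infty$. Fix $\kappa>0$ so small that
\[
 2\kappa<\mu_{j+1}-\mu_j,\qquad 16\kappa\le\lambda_i\xi_i^2,\qquad4\kappa<\Gamma(\mu_j)-\Gamma_*
\]
whenever the right-hand sides are positive. Split the range of $t$ into the intervals
\[
 I_j=\bigl[(\mu_j-\kappa)a,\ (\mu_{j+1}-\kappa)a\bigr)\cap[0,\infty),\qquad 0\le j\le q .
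\]
On $I_j$ we have $z_i\le e^{-2\kappa a}$ if $\lambda_i<\mu_j$. If $\lambda_i>\mu_j$, then $z_i\ge e^{2\kappa a}$, so $w_i-\lambda_ia$ is exponentially small. The remaining indices enter through
\[
 W_j=\sum_{i:\,\lambda_i=\mu_j}\xi_i^2w_i\le Ca .
\]

\emph{Step 1: proof of (i).} Let $\Gamma_j$ be the affine function that agrees with $\Gamma$ on $[\mu_j,\mu_{j+1})$. Using $1+s_iz_i\ge s_iz_i$ for $\lambda_i>\mu_j$, we get
\begin{equation}\label{Fup}
 F\le C(1+t)\,a^{r/2}\exp\bigl(-a\Gamma_j(t/a)-W_j\bigr)\qquad\text{on }I_j .
\end{equation}
The slope of $\Gamma_j$ is at most $4$, so on $I_j$
\begin{equation}\label{slope}
 a\Gamma_j(t/a)\ge\Gamma_*a-4y,\qquad y:=(\mu_ja-t)_+\le\kappa a .
\end{equation}
The range $1+t>2\lambda_1a$ contributes at most $Cae^{-8\lambda_1a}$ to $m(a)$, and $\Gamma_*\le4\lambda_1$. As $\kappa$ can be arbitrarily small, the upper bound follows.

For the lower bound, choose $j$ with $\Gamma(\mu_j)=\Gamma_*$ and let $\mu_ja\le t\le\mu_ja+1$. Then $F_i\ge C^{-1}$ if $\lambda_i\le\mu_j$, and $F_i\ge C^{-1}z_i^{-1/2}e^{-\lambda_i\xi_i^2a}$ otherwise. Hence $F\ge C^{-1}e^{-\Gamma_*a}$ on this interval.

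\emph{Step 2: localization.} Call $t\in I_j$ \emph{good} if
\[
 1+t\le2\lambda_1a,\qquad\Gamma(\mu_j)=\Gamma_*,\qquad W_j\le a^{1/3},
\]
and let $\mathcal B$ be the set of all other $t\ge0$. We claim that
\begin{equation}\label{bad}
 \int_{\mathcal B}F\,dt\le Ca^{-2}m(a).
\end{equation}
The range where the first condition fails was bounded in Step 1, so assume that it holds.

If $\Gamma(\mu_j)>\Gamma_*$, then $\Gamma_j(t/a)-\Gamma_*$ is bounded below on $I_j$ by a positive constant. Indeed, $\Gamma_j$ is affine, exceeds $\Gamma_*$ at $\mu_j-\kappa$, and either is at least $\Gamma_*$ at $\mu_{j+1}$ or, for $j=q$, is increasing. By \eqref{Fup}, this part is exponentially smaller than $e^{-\Gamma_*a}$.

If $W_j>a^{1/3}$, then $\xi_i\ne0$ for some $i$ with $\lambda_i=\mu_j$, and $8y\le W_j$ for large $a$. This is clear if $y\le\log a$. Otherwise $z_i\ge a^2$, so $W_j\ge\lambda_i\xi_i^2a/2\ge8\kappa a\ge8y$. Now \eqref{Fup} and \eqref{slope} give $F\le Ca^{1+r/2}\exp(-\Gamma_*a-a^{1/3}/2)$. With the lower bound in (i), this proves \eqref{bad}.

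\emph{Step 3: proof of (ii).} On $I_j$ we differentiate along $\mathcal D_j=\partial_a+\mu_j\partial_t$. Since
\[
 \sum_{j=0}^q\mu_j\int_{I_j}\partial_tF\,dt=-\sum_{j=1}^q(\mu_j-\mu_{j-1})\,F\bigl((\mu_j-\kappa)a,a\bigr)\le0,
\]
we have $m'(a)\ge\sum_j\int_{I_j}\mathcal D_jF\,dt$. From $\mathcal D_jz_i=2(\lambda_i-\mu_j)z_i$ and $1/w_i=1/z_i+s_i$ we obtain
\[
 \mathcal D_j\log F_i=-s_iw_i\Bigl(\lambda_i-\mu_j+\frac{s_i'}{2s_i}\Bigr)
 -\xi_i^2w_i^2\Bigl(\frac{2(\lambda_i-\mu_j)}{z_i}-s_i'\Bigr).
\]
Here $s_i'/s_i+1/a$ is exponentially small. Hence, uniformly on $I_j$,
\begin{align*}
 \mathcal D_j\log F_i&=-(\lambda_i-\mu_j+\lambda_i\xi_i^2)+\frac1{2a}+O(a^{-2})&&\text{if }\lambda_i>\mu_j,\\
 \mathcal D_j\log F_i&\ge-CW_j^2/a^2&&\text{if }\lambda_i=\mu_j,\\
 \mathcal D_j\log F_i&=O(a^{-2})&&\text{if }\lambda_i<\mu_j .
\end{align*}
Summing over $i$,
\[
 \mathcal D_j\log F+\Gamma(\mu_j)\ge\frac{\mu_j}{1+t}+\frac{\#\{i:\lambda_i>\mu_j\}}{2a}-C\,\frac{1+W_j^2}{a^2}.
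\]
At a good point, the first term on the right is at least $1/(2a)$ if $j=q$, and the second is at least $1/(2a)$ if $j<q$. So for large $a$, $\mathcal D_j\log F+\Gamma_*$ is at least $1/(3a)$ at good points and at least $-C$ everywhere. Thus
\[
 m'(a)+\Gamma_*m(a)\ge\frac{m(a)}{3a}-C\int_{\mathcal B}F\,dt,
\]
and (ii) follows from \eqref{bad}.

\emph{Step 4: proof of (iii).} Lemma \ref{lem:bridge} and \eqref{S0} give
\[
 E_{-a}[J^2S_0^2]\le Ca^{-2}E_{-a}\bigl[S_0\log(2+|Y|^2)\bigr].
\]
The event $|Y|^2\le e^{\Gamma_*a}$ contributes at most $Ca\,m(a)$ to the last expectation. Its complement contributes at most $Ca^2e^{-2\Gamma_*a}$ by \eqref{S0}, and this is at most $Cm(a)$ by (i).
\end{proof}

\subsection{Admissibility criteria}

Assume (A3). Fix $c\in\mathbb R$ and put $\delta_c=(U-c)/J$. By \eqref{lik}, this is the posterior mean for the improper prior $e^{-c\theta}d\theta$. We write a competitor as $\delta_c+JS$ and define
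\[
 \psi_S(\theta)=e^{-c\theta}E_\theta S,\qquad\chi_S(\theta)=e^{-c\theta}E_\theta[J^2S^2].
\]
If $\chi_S$ is locally bounded, then $\psi_S\in C^1(\mathbb R)$ and
\begin{equation}\label{identity}
 e^{-c\theta}\bigl\{R(\theta,\delta_c+JS)-R(\theta,\delta_c)\bigr\}=2\psi_S'(\theta)+\chi_S(\theta).
\end{equation}
Indeed, $\partial_\theta(e^{-c\theta}\Lambda_\theta)=J(\delta_c-\theta)e^{-c\theta}\Lambda_\theta$. By Fubini's theorem, $\psi_S$ is therefore a primitive of $e^{-c\theta}E_\theta[JS(\delta_c-\theta)]$. This function is continuous by uniform integrability, since $E_\theta|JS(\delta_c-\theta)|^{3/2}$ is locally bounded and $\theta\mapsto\Lambda_\theta$ is continuous in $L^1(P_0)$. Expanding the square gives \eqref{identity}.

The first criterion is the differential inequality argument of Hodges and Lehmann \cite{HL} and Karlin \cite{Karlin}, applied with a random information $J$.

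\begin{proposition}\label{prop:karlin}
If $e^{-c\theta}E_\theta J^{-2}$ is bounded on $\mathbb R$, then $\delta_c$ is admissible.
\end{proposition}

\begin{proof}
Suppose that $R(\cdot,\delta_c+JS)\le R(\cdot,\delta_c)$. Then $E_\theta[J^2S^2]\le4R(\theta,\delta_c)$, so \eqref{identity} applies. With the Cauchy--Schwarz inequality it gives $\psi_S^2\le C\chi_S\le-2C\psi_S'$. A solution of this inequality that is negative somewhere blows up in finite time to the right. One that is positive somewhere blows up in finite time to the left. Hence $\psi_S\equiv0$, so $\chi_S\equiv0$ and $S=0$ a.s.
\end{proof}

The second criterion turns an improvement for large $|\theta|$ into an improvement everywhere. The principle that the tails decide admissibility is due to Brown \cite{Brown71,Brown80}. The form needed here has a short proof by duality.

\begin{proposition}\label{prop:patch}
Suppose that a bounded statistic $S$ satisfies $\int_{\mathbb R}|\psi_S'|\,d\theta=\infty$ and, for all large $|\theta|$,
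\[
 -\psi_S'(\theta)\ge e^{-C|\theta|},\qquad\chi_S(\theta)\le C|\psi_S'(\theta)| .
\]
Then some statistic has strictly smaller risk than $\delta_c$ at every $\theta$.
\end{proposition}

\begin{proof}
Let $w$ be a positive continuous function equal to $-\psi_S'$ for large $|\theta|$. Let $\mathcal S$ be the linear space of bounded statistics that vanish outside $\{|U|\le N,\ N^{-1}\le J\le N\}$ for some $N$. For $T\in\mathcal S$, both $\psi_T'$ and $\chi_T$ have Gaussian decay by \eqref{lik}, so both are $o(w)$.

We claim that $\{\psi_T'/w:T\in\mathcal S\}$ is dense in $C_0(\mathbb R)$. Let a finite signed measure $\mu$ annihilate this space, and put
\[
 h(u,j)=\int e^{\theta(u-c)-\theta^2j/2}\,\frac{\mu(d\theta)}{w(\theta)},\qquad u\in\mathbb R,\ j>0 .
\]
This function is real analytic. By Fubini's theorem,
\[
 E_0\bigl[T\{(U-c)h(U,J)-J\,\partial_uh(U,J)\}\bigr]=0\qquad(T\in\mathcal S).
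\]
So $(u-c)h=j\,\partial_uh$ holds almost everywhere for the law of $(U,J)$. By Lemma \ref{lem:density}(i), it holds on a set of positive Lebesgue measure, and by analyticity it holds everywhere. Thus $h(u,1)$ is a multiple of $e^{(u-c)^2/2}$. By uniqueness of Laplace transforms, $\mu$ is a multiple of $w(\theta)\,d\theta$. Since $\mu$ is finite and $\int w=\infty$, we get $\mu=0$. The claim follows from the Hahn--Banach theorem.

The function $-1-\psi_S'/w$ is continuous and has compact support. Choose $T\in\mathcal S$ such that $\psi_T'/w$ is uniformly within $1/2$ of it. Then $\psi_{S+T}'\le-w/2$ and $\chi_{S+T}\le Cw$ on all of $\mathbb R$. For $\delta_c+\eta J(S+T)$, the right-hand side of \eqref{identity} is at most $(-\eta+C\eta^2)w$, which is negative for small $\eta>0$.
\end{proof}

\section{Main results}

\begin{theorem}[Explicit formulae]\label{thm:AB}
Let $\varepsilon>0$ and $\ell\ge1$, and write $\tilde\theta_n=\tilde\theta_{n,\varepsilon,\ell}$.
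\begin{enumerate}[label={\rm(\roman*)}]
\item There is $g>0$ such that, for all small $\eta>0$, the estimator
\[
 T_n=\tilde\theta_n-\min(\eta J_n,1)\,(\tilde\theta_n)_+
\]
satisfies
\[
 \bar R(\theta,T_n)+\eta g\,\mathbf 1_{\{\theta\ge0\}}\le\bar R(\theta,\tilde\theta_n)\qquad(\theta\in\mathbb R).
\]
In particular, $(\tilde\theta_n)$ is inadmissible if its asymptotic risk is finite at some $\theta\ge0$.
\item Under {\rm(A3)}, $(\tilde\theta_n)$ is always inadmissible. With $K=\varepsilon^{-2}(V(x_0)-\inf V)+\frac12\sup|\Delta V|$, the estimator
\[
 \tilde\theta_n-\frac{J_n}{12K^2}\Bigl(\tilde\theta_n-\frac1K\Bigr)_+
\]
has strictly smaller asymptotic risk at every $\theta\in\mathbb R$. Its limit dominates the MLE based on the whole path.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:limit} and Lemma \ref{lem:transfer}, it suffices to compare the limits. Put $\delta=U/J$, so that $\delta-\theta=M/J$.

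The gradient structure gives an upper bound on $U$ that does not involve $\theta$. In case (ii), $U\le K$ by \eqref{lik}. In case (i), It\^o's formula with jumps gives
\[
 U\le K:=V(x_0)+\tfrac12\sup\|\nabla^2V\|\,[L]_1,\qquad[L]=\textstyle\sum_i[L^i],
\]
and $EK^2<\infty$ by (A2). In both cases $K\ge V(x_0)>0$.

For $0\le\vartheta\le\theta$ put $D=\max(M,-\vartheta J)$. Then
\begin{equation}\label{gain}
 (\vartheta J+M)_+\frac MJ=\vartheta M+\frac{DM}J,\qquad
 \frac{DM}J\ge\vartheta\,\phi(M,K),\qquad\phi(y,k):=\frac{y^2}{k+|y|}.
\end{equation}
If $D=M$, the inequality follows from $\theta J=U-M\le K+|M|$. Otherwise $DM/J=\vartheta|M|$, and it is obvious. The function $\phi$ is jointly convex on $\mathbb R\times(0,\infty)$, being the perspective of the convex function $y^2/(1+|y|)$. Recall also that $E_\theta M=0$.

(i) Let $\delta^*=\delta-\min(\eta J,1)\delta_+$. If $\theta<0$, then $|\delta^*-\theta|\le|\delta-\theta|$. If $\theta\ge0$, then $|\delta^*-\theta|\le|\delta-\eta U_+-\theta|$. Expanding the square and using \eqref{gain} with $\vartheta=\theta$, we get
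\[
 R(\theta,\delta^*)+2\eta G(\theta)\le R(\theta,\delta)+\eta^2EK^2,\qquad G(\theta):=E_\theta[DM/J].
\]
It remains to prove that $g:=\inf_{\theta\ge0}G(\theta)\wedge1$ is positive. Any $\eta\le g/EK^2$ will then do.

Construct all solutions from the same $L$. By Gronwall's inequality, $(M,J)$ is continuous in probability with respect to $\theta$, so $G$ is lower semicontinuous by Fatou's lemma. Since $E_\theta M=0$ and $E_\theta M^2>0$, we have $P_\theta(M>0)>0$, and hence $G(\theta)>0$. Thus $G$ is bounded away from zero on compact sets.

Now let $\theta\to\infty$ and put $t=1/\theta$. If $x_u$ solves $\dot x=f(x)$ from $x_0$, Gronwall's inequality gives
\[
 \sup_{u\le1}|X_{ut}-x_u|\le C\sup_{s\le t}|L_s| .
\]
Consequently $t^{-1}E_\theta M_t^2\to\int_0^1f(x_u)^{\top}\Sigma f(x_u)\,du>0$. Also $E_\theta M_t^4\le Ct$, by Kunita's inequality \cite[Theorem 4.4.23]{App}. Put $K_t=E[K\mid L_s,\,s\le t]$. Since $K_t\le C(1+[L]_t)$ and $E[L]_t^2\le Ct$, the Cauchy--Schwarz inequality yields $E_\theta[M_t^2(K_t+|M_t|)]\le Ct$. By \eqref{gain}, conditional Jensen and Cauchy--Schwarz,
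\[
 G(\theta)\ge\theta\,E_\theta\phi(M_t,K_t)\ge\frac{\theta\,(E_\theta M_t^2)^2}{E_\theta[M_t^2(K_t+|M_t|)]}\ge C^{-1}
\]
for large $\theta$. This proves (i).

(ii) The limit of the new estimator is $\delta-\eta Z$, where $\eta=1/(12K^2)$ and $Z=(U-J/K)_+$. On $\{Z>0\}$ we have $J<K^2$ and $Z\le K$.

Let $\theta>1/K$ and take $\vartheta=\theta-1/K$, so that $Z=(\vartheta J+M)_+$. Let $\tau=\inf\{t:|M_t|=K\}\wedge1$. Since $J=\langle M\rangle_1$,
\[
 E_\theta[J\wedge K^2]\le E_\theta\langle M\rangle_\tau+K^2P_\theta(\tau<1)\le2E_\theta M_\tau^2
 \le4K\,E_\theta\phi(M_\tau,K)\le4K\,E_\theta\phi(M,K).
\]
By \eqref{gain},
\[
 G:=E_\theta[Z(\delta-\theta)]=E_\theta[DM/J]\ge\frac{\vartheta}{4K}E_\theta[J\wedge K^2]>0 .
\]
If $M\le\vartheta J$, then $Z^2\le2K\vartheta(J\wedge K^2)$. If $M>\vartheta J$, then $D=M$ and $Z^2\le4M^2\le4K^2DM/J$. Therefore $E_\theta Z^2\le12K^2G$, and
\[
 R(\theta,\delta-\eta Z)-R(\theta,\delta)\le-2\eta G+12K^2\eta^2G=-\eta G<0 .
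\]
In particular $\{Z>0\}$ has positive probability under one, hence every, $P_\theta$. If $\theta\le1/K$, then on this event $0<\eta Z=\eta J(\delta-1/K)<\delta-\theta$. So the risk decreases strictly in this case too.
\end{proof}

\begin{remark}
The finiteness condition in {\rm(i)} holds at $\theta=0$ for the OU process whenever $L$ has a nonzero Gaussian part. Indeed, $E_0M^4<\infty$, and $E_0J^{-4}<\infty$ by Anderson's inequality \cite{And}, applied conditionally on the jump part. Some boundedness of $V$ is necessary: for linear $V$ and Brownian noise, $U/J$ is the usual estimator of a normal mean, which is admissible \cite{HL}.
\end{remark}

\begin{theorem}[Implicit formulae]\label{thm:AM}
Assume {\rm(A3)}, and let $\varepsilon>0$ and $\ell\ge0$. The sequence $(\hat\theta_{n,\varepsilon,\ell})$ is admissible if and only if $V$ is a quadratic polynomial and, in the notation of \eqref{quad} and \eqref{Gamma},
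\[
 \beta_{\ell0}\sum_{i=1}^r\lambda_i<\min_{u\in\{0,\lambda_1,\dots,\lambda_r\}}
 \Bigl\{4u+\sum_{i:\,\lambda_i>u}\bigl(\lambda_i-u+\lambda_i\xi_i^2\bigr)\Bigr\}.
\]
\end{theorem}

We first exclude nonlinear drifts. For this we use the following complete class theorem; see Brown \cite[Appendix to Chapter 4]{Brown86} or Lehmann and Casella \cite[Chapter 5, Theorem 7.15]{LC}. \emph{In a dominated model with strictly positive densities, every estimator that is admissible under quadratic loss is the almost everywhere limit of Bayes estimators for a sequence of finitely supported priors.} Andrews and Mikusheva \cite{AM} make a similar use of it in another limit experiment.

\begin{proposition}\label{prop:rigid}
Assume {\rm(A3)} and let $\beta\ne0$. If $\delta=(U-\beta H)/J$ is admissible, then $V$ is a quadratic polynomial.
\end{proposition}

\begin{proof}
The statistic $\delta$ is also admissible in the experiment that observes only $(U,J,H)$. So there are finitely supported priors $\pi_k$ with
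\[
 \delta=\lim_{k\to\infty}\partial_u\log h_k(U,J)\quad\text{a.s.},\qquad h_k(u,j)=\int e^{\theta u-\theta^2j/2}\pi_k(d\theta).
\]
Hence $H$ is a.s.\ a Borel function of $(U,J)$, and the law of $(U,J,H)$ is singular. By Lemma \ref{lem:density}(ii), there are constants $c,b$ with $\beta\Delta V=c+b|\nabla V|^2$. Thus $\delta=(U-c)/J-b$. We show that $b=0$.

By Lemma \ref{lem:density}(i), the convergence
\begin{equation}\label{bayes}
 \partial_u\log h_k(u,j)\to(u-c)/j-b
\end{equation}
holds on a set of positive planar measure. Choose $0<j_1<j_2$ whose sections $E_1,E_2$ have positive measure. Choose $u_-<u_1<u_+$ in $E_1$ with $E_1\cap(u_-,u_+)$ uncountable. Let $Q_k$ be the probability measure proportional to $e^{\theta u_1-\theta^2j_1/2}\pi_k(d\theta)$.

The cumulant generating function of $Q_k$ has derivative $s\mapsto\partial_u\log h_k(u_1+s,j_1)$. This is monotone, hence bounded on $[u_--u_1,u_+-u_1]$ uniformly in $k$. So a subsequence of $(Q_k)$ converges weakly to a probability measure $Q$, and the cumulant generating functions converge with their derivatives inside this interval. By \eqref{bayes} and analyticity, $Q$ is normal with variance $1/j_1$ and mean $(u_1-c)/j_1-b$.

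Take $u\in E_2$ and put $\varphi(\theta)=e^{\theta(u-u_1)-\theta^2(j_2-j_1)/2}$. Both $\varphi$ and $\theta\varphi$ are bounded and continuous. Along the subsequence, therefore,
\[
 \partial_u\log h_k(u,j_2)=\frac{\int\theta\varphi\,dQ_k}{\int\varphi\,dQ_k}
 \to\frac{\int\theta\varphi\,dQ}{\int\varphi\,dQ}=\frac{u-c-bj_1}{j_2}.
\]
Comparison with \eqref{bayes} gives $bj_1=bj_2$, so $b=0$ and $\Delta V$ is constant. The second derivatives of $V$ are then bounded harmonic functions, and they are constant by Liouville's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AM}]
By Proposition \ref{prop:limit} and Lemma \ref{lem:transfer}, we must decide whether $(U-\beta_{\ell0}H)/J$ is admissible. By Proposition \ref{prop:rigid}, we may assume \eqref{quad}. The statistic is then $\delta_c$ with $c=\beta_{\ell0}\sum_i\lambda_i>0$.

Suppose that $c<\Gamma_*$. Lemma \ref{lem:bridge} and \eqref{S0} give
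\[
 e^{-c\theta}E_\theta J^{-2}\le C(1+|\theta|)^8e^{-c\theta}E_\theta S_0 .
\]
The right-hand side tends to zero as $\theta\to+\infty$ because $c>0$. It tends to zero as $\theta\to-\infty$ by Lemma \ref{lem:key}(i). By Proposition \ref{prop:karlin}, $\delta_c$ is admissible.

Suppose that $c\ge\Gamma_*$. We apply Proposition \ref{prop:patch} to $S_0$. As $\theta\to+\infty$, we have $E_\theta|Y|^4\to0$. So $E_\theta S_0$ tends to a constant $s>0$, and $E_\theta J^2\to0$ by Lemma \ref{lem:bridge}. Since $|E_\theta[S_0M]|\le C(E_\theta J)^{1/2}$,
\[
 -\psi_{S_0}'(\theta)=e^{-c\theta}\bigl(cE_\theta S_0-E_\theta[S_0M]\bigr)\sim cs\,e^{-c\theta},\qquad
 \chi_{S_0}(\theta)=o(e^{-c\theta}).
\]
For $\theta=-a$ with $a$ large, Lemma \ref{lem:key} gives
\[
 -\psi_{S_0}'(-a)=e^{ca}\bigl(cm(a)+m'(a)\bigr)\ge\frac{e^{ca}m(a)}{4a}\ge\frac1{Ca},\qquad
 \chi_{S_0}(-a)\le C\,\frac{e^{ca}m(a)}a .
\]
All the hypotheses of Proposition \ref{prop:patch} hold, so $\delta_c$ is inadmissible.
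\end{proof}

\begin{corollary}[Critical dimension]\label{cor:OU}
Let $dX_t=-\theta X_t\,dt+\varepsilon\,dB_t$ in $\mathbb R^d$, with a standard Brownian motion $B$, any $x_0\ne0$ and any $\varepsilon>0$. Every Adams--Bashforth LSE is inadmissible. The Adams--Moulton LSE $\hat\theta_{n,\varepsilon,\ell}$ is admissible if and only if $d\,\beta_{\ell0}<4$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:AB}(ii). For the second, $\Gamma_*=\min(4,\ d+|x_0|^2/\varepsilon^2)$ and $\beta_{\ell0}\le1$.
\end{proof}

The largest dimensions in which $\hat\theta_{n,\varepsilon,\ell}$ is admissible are as follows. They tend to infinity with $\ell$, because $\beta_{\ell0}$ decreases to zero.
\[
\begin{array}{c|ccccccc}
 \ell&0&1&2&3&4&5&6\\ \hline
 \text{largest }d&3&7&9&10&11&12&12
\end{array}
\]
The trapezoidal rule in dimension $8$ lies exactly on the threshold and is inadmissible.

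\begin{remark}
For $\ell\ge1$, the isotropic case is the least favourable one. Indeed,
\[
 \Gamma(u)\ge4u+\sum_{i\le4\wedge r}(\lambda_i-u)_+\ge\sum_{i\le4\wedge r}\lambda_i\ge\min(1,4/d)\sum_{i\le r}\lambda_i .
\]
So if $\ell\ge1$ and $d\,\beta_{\ell0}<4$, then under {\rm(A3)} the Adams--Moulton LSE is admissible for every quadratic potential satisfying {\rm(A1)}.
\end{remark}

\section{The numerical experiment revisited}

The experiment in \cite[Section 4]{KS} concerns the OU process with $d=1$ and $\theta=x_0=1$. The figures below are computed from the means and standard deviations reported there for $\varepsilon=1$ and $n=1000$. The last row is the mean of the Euler LSE minus that of $\hat\theta_{n,\varepsilon,\ell}$ (AM$\ell$), divided by $\beta_{\ell0}$.
\begin{center}
\small
\begin{tabular}{lccccccc}
\hline
 &Euler&AM1&AM2&AM3&AM4&AM5&AM6\\ \hline
mean&1.967&0.790&0.987&1.084&1.147&1.190&1.224\\
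mean squared error&4.44&1.07&1.33&1.51&1.64&1.75&1.84\\
scaled difference&--&2.353&2.351&2.353&2.352&2.353&2.352\\ \hline
\end{tabular}
\end{center}
The last row is nearly constant, in agreement with Proposition \ref{prop:limit}, by which the scaled difference of the estimators tends to $1/J$ for every $\ell$. Choosing the order $\ell$ thus amounts to choosing the prior $e^{-\beta_{\ell0}\theta}d\theta$, while the Euler LSE corresponds to the flat prior.

By Corollary \ref{cor:OU}, the Euler LSE is the only inadmissible estimator in this table. Since the other six are admissible, the advantage of AM1 over any of them cannot hold for all $\theta$ in the limit $n\to\infty$.

The estimator that dominates the Euler LSE cannot be taken from the table either. Put $v(\theta)=E_\theta J^{-2}$. Identity \eqref{identity} with $c=0$ and $S=-\beta J^{-2}$, $\beta>0$, gives
\[
 R(\theta,\delta_\beta)-R(\theta,\delta_0)=\beta^2v(\theta)-2\beta v'(\theta).
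\]
If this were nonpositive for all $\theta$, then $v$ would grow exponentially as $\theta\to+\infty$, contrary to Lemma \ref{lem:bridge}. A uniform improvement needs a correction of another form, such as the one in Theorem \ref{thm:AB}(ii).

\appendix
\section{Appendix}

The following lemma is proved by the standard stratification argument for Wiener functionals; see Davydov \textit{et al.} \cite{DLS}. Singularity refers to Lebesgue measure.

\begin{lemma}\label{lem:density}
Assume {\rm(A3)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item The law of $(U,J)$ is not singular.
\item If $\Delta V$ is not a linear combination of $1$ and $|\nabla V|^2$, then the law of $(U,J,H)$ is not singular.
\end{enumerate}
\end{lemma}

\begin{proof}
The laws $P_\theta$ are equivalent, so we work under $P_0$. Let $g_1,\dots,g_k\in C^1(\mathbb R^d)$ be such that $1,g_1,\dots,g_k$ are linearly independent. We show that the law of
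\[
 \Phi(X)=\Bigl(V(X_1),\int_0^1g_1(X_t)\,dt,\dots,\int_0^1g_k(X_t)\,dt\Bigr)
\]
is not singular.

The fields $\nabla g_1,\dots,\nabla g_k$ are linearly independent, and so are their restrictions to some finite set. Take a continuous path $\omega$ from $x_0$ that visits this set and ends at a point where $\nabla V\ne0$. The components of the derivative $\Phi'(\omega)$ are the vector measures $\nabla g_i(\omega_t)\,dt$ and the point mass $\nabla V(\omega_1)$ at $t=1$. They are linearly independent. Hence there are Cameron--Martin paths $e_0,\dots,e_k$, which we may take orthonormal, with
\[
 \det\bigl(\Phi'(\omega)e_0,\dots,\Phi'(\omega)e_k\bigr)\ne0 .
\]
This persists on an open set $O$ of paths, and $P_0(X\in O)>0$.

Write $X=X'+\sum_iN_ie_i$, where $(N_0,\dots,N_k)$ is standard normal and independent of $X'$. Conditionally on $X'$, the inverse function theorem shows that the event $\{X\in O,\ \Phi(X)\in\mathcal N\}$ has probability zero for every Lebesgue null set $\mathcal N$. So the law of $\Phi(X)$ is not singular.

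The function $|\nabla V|^2$ is not constant, since it is positive at $x_0$ and has infimum zero, $V$ being bounded below. In case (ii), take $g_1=|\nabla V|^2$ and $g_2=\Delta V$. By \eqref{lik}, $(U,J,H)$ is an invertible affine image of $\Phi(X)$. This proves (ii), and also (i) in that case. Otherwise $H$ is an affine function of $J$, and $(U,J)$ is an invertible affine image of $\Phi(X)$ with $k=1$.
\end{proof}

\end{document}
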